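# What does a good prior buy a Gaussian posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a PAC-Bayes bound is determined by the law of the empirical risk under the prior. We ask how much of this value survives when the posterior has to be Gaussian, and answer the question for linear classifiers with Gaussian priors, in any dimension and with no assumption on the data. Suppose that the prior gives mass about $e^{-nu}$ to predictors with empirical risk at most $r$. An unrestricted posterior then certifies $r+O(u^{1/2})$, and $O(u)$ if $r=0$. We prove that, in the worst case, the best Gaussian posterior certifies $r+\Theta(u^{1/3})$ for fixed $0<r\le1/4$, and $\Theta(u^{1/2}/\log(1/u))$ for $r=0$. The main tool is a decomposition theorem: a measure at relative entropy $k$ from a Gaussian agrees on all half-spaces, up to $\varepsilon$, with a mixture of Gaussians of average relative entropy $O(k/\varepsilon)$. This order is optimal.

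## 1 Introduction

Picard-Weibel, Clerico, Moscoviz and Guedj (2025) showed that most PAC-Bayes bounds, once minimised over the posterior, are functionals of the *risk prior*, the distribution of the empirical risk under the prior. They deduced that a tight certificate requires the prior to give enough mass to predictors of low risk.

The minimiser in their analysis is a Gibbs-type measure, whereas the certificates computed in practice almost always use a Gaussian posterior (Langford and Shawe-Taylor, 2002; Seeger, 2002; Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021). Picard-Weibel et al. observe in a footnote that the optimum over such a family is not determined by the risk prior. They expect their analysis to carry over when the restriction costs little. This raises a question about the risk prior itself: *if it does give enough mass to low risks, what does that guarantee for Gaussian posteriors?*

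It is not clear that it guarantees anything. The risk prior records no geometry, and the set of good predictors may be high-dimensional and disconnected.

Earlier comparisons of Gibbs and Gaussian posteriors are either experimental or depend on the dimension. Pitas (2020) and Ujváry et al. (2023) measured the loss caused by mean-field posteriors on neural networks. Katsevich and Rigollet (2024) bound the error of Gaussian variational inference for smooth posteriors when the sample is large compared with the dimension. The closest work is that of Alquier, Ridgway and Chopin (2016). For linear classification in $\mathbb R^d$, under a regularity assumption on the inputs, they obtain an excess risk of order $\sqrt{d/n}\log n$ for both posteriors, and faster rates under a margin condition. They remark that the two posteriors may be very different without the regularity assumption.

We remove both the dimension and the assumption. The risk prior alone does control the best Gaussian certificate, but at polynomially slower rates, which we determine up to constant factors.

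Our decomposition theorem is related to results that split a measure into simple pieces at a small entropy cost (Raghavendra and Tan, 2012; Austin, 2020; Eldan, 2020; Eldan, Lehec and Shenfeld, 2020). The usual conditioning argument gains entropy of order $\varepsilon^2$ per step, which suggests a cost $\varepsilon^{-2}$ and a rate $u^{1/4}$. We reach the cost $\varepsilon^{-1}$ by studying an extremal decomposition. Optimising entropy functionals over decompositions is familiar in information theory (Geng and Nair, 2014), and our first-order condition resembles that of Lindsay (1983) for mixture likelihoods.

**Structure.** Section 2 fixes the notation, and Section 3 defines the certificates being compared. Section 4 contains the main results. Section 5 draws consequences for the choice of prior, and Section 6 lists limitations. The theorems are proved in Appendix A.

## 2 Notation and setting

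**Notation.** We write $\pi[f]$ for the mean of $f$ under $\pi$, $\pi^{\#f}$ for the push-forward of $\pi$ by $f$, and $\mathrm{KL}$ for relative entropy. The standard normal distribution function is $\Phi$, and $\gamma=N(0,I)$. Gaussians are non-degenerate, and half-spaces may be affine. For a positive definite matrix $S$,

$$\mathrm{KL}(N(m,S^2),\gamma)=\tfrac12|m|^2+\psi(S),\qquad \psi(S)=\tfrac12\operatorname{tr}(S^2-I)-\log\det S\ \ge\ \tfrac12\|S-I\|_F^2. \tag{1}$$

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. It also dominates the squared Hellinger distance, so for every event $H$,

$$\big|\sqrt{\pi_1(H)}-\sqrt{\pi_2(H)}\big|\le\sqrt{\mathrm{KL}(\pi_1,\pi_2)}. \tag{2}$$

**Setting.** The sample consists of $n$ i.i.d. pairs $(x_i,y_i)$, with $x_i\in\mathbb R^d\setminus\{0\}$ and $y_i=\pm1$. Only the products $v_i=y_ix_i$ matter. A predictor $w\in\mathbb R^d$ errs on the $i$-th point when it lies in $H_i=\{w:\langle w,v_i\rangle\le0\}$. The empirical risk is $R=\frac1n\sum_i\mathbf 1_{H_i}$, and the population risk $\tilde R$ is its expectation.

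The prior $\pi_{\rm p}$ is any Gaussian on $\mathbb R^d$ chosen independently of the sample. In particular, it may be centred at a predictor trained on other data. Gaussian process classification is covered by taking for $w$ the values of the process on the training inputs, restricted to their support.

## 3 Certificates from a quantile of the risk prior

Fix $\delta\in(0,1)$ and let $c_n=\log(2\sqrt n/\delta)$. For a posterior $\pi$, define

$$U(\pi)=\frac{\mathrm{KL}(\pi,\pi_{\rm p})+c_n}{n},\qquad B(\pi)=b\big(\pi[R],U(\pi)\big).$$

Here $b(r,u)=\sup\{p\in[r,1]:\mathrm{kl}(r,p)\le u\}$, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws. For $n\ge8$, with probability at least $1-\delta$, all posteriors satisfy $\pi[\tilde R]\le B(\pi)$ (Seeger, 2002; Maurer, 2004).

The function $b$ is non-decreasing in both arguments. The identity $b(0,u)=1-e^{-u}$, inequality (2), and the bound $\mathrm{kl}(r,p)\le(p-r)^2/(p(1-p))$ give

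$$\max(r,1-e^{-u})\le b(r,u)\le(\sqrt r+\sqrt u)^2,\qquad b(r,u)\ge\min\big(\tfrac12,\ r+\sqrt{ru/2}\big). \tag{3}$$

Let $B^{\min}$ be the infimum of $B$ over all posteriors, and $B^{\rm Gauss}$ its infimum over Gaussians with arbitrary mean and covariance. By Theorem 1 of Picard-Weibel et al. (2025), $B^{\min}$ is a functional of the risk prior $\pi_{\rm p}^{\#R}$.

**Definition 1.** The prior *meets the requirement* $(r,u)$ on a sample if $\pi_{\rm p}^{\#R}([0,r])\ge e^{c_n-nu}$.

In that case, conditioning the prior on $\{R\le r\}$ gives a posterior $\pi$ with

$$\pi[R]\le r,\qquad U(\pi)\le u. \tag{4}$$

Hence $B^{\min}\le r+2\sqrt{ru}+u$. Our upper bounds on $B^{\rm Gauss}$ assume only that some posterior satisfies (4). Our lower bounds hold for priors that meet the requirement itself.

We will construct *random* Gaussians $q$. This is enough, since (3) and Jensen's inequality give

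$$\sqrt{B^{\rm Gauss}}\le\sqrt{\mathbb E\,q[R]}+\sqrt{\mathbb E\,U(q)}. \tag{5}$$

The expectation in (5) is over this auxiliary randomness, with the sample fixed.

## 4 The cost of a Gaussian posterior

### 4.1 Every posterior is nearly a mixture of cheap Gaussians

**Theorem 1.** *Let $\pi_{\rm p}$ be a Gaussian on $\mathbb R^d$, let $k=\mathrm{KL}(\pi,\pi_{\rm p})<\infty$, and let $0<\varepsilon\le1$. There are a random probability measure $\nu$ with $\mathbb E\nu=\pi$ and a random Gaussian $q$ such that, almost surely,*

$$|\nu(H)-q(H)|\le\varepsilon\quad\text{for every half-space }H,$$

*and*

$$\mathbb E\,\mathrm{KL}(q,\pi_{\rm p})\le\Big(1+\frac{250}{\varepsilon}\Big)k,\qquad \mathbb E\,\mathrm{KL}(\nu,q)\le k.$$

The proof is in Appendix A.1. On every input, whether or not it belongs to the sample, the mixture $\mathbb Eq$ predicts each label with the same probability as $\pi$, up to $\varepsilon$. The entropy bound concerns the individual components of the mixture, which is what allows us to select one of them.

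### 4.2 Positive risk: a cube-root law

**Corollary 1.** *If some posterior satisfies (4) with $r,u\le1$, then*

$$B^{\rm Gauss}\le r+300\max\big((ru)^{1/3},u^{1/2}\big).$$

*Proof.* Apply Theorem 1 with $\varepsilon$ equal to this maximum. By (5),

$$B^{\rm Gauss}\le\big(\sqrt{r+\varepsilon}+\sqrt{251u/\varepsilon}\big)^2.$$

Since $u\le\varepsilon^2$ and $ru\le\varepsilon^3$, this is at most $r+(1+2\sqrt{502}+251)\varepsilon$. ∎

The same proof applies to any $[0,1]$-valued loss that is monotone in $\langle w,v_i\rangle$. The exponent $1/3$ is optimal, even for the standard Gaussian prior and typical samples (see Appendix A.2).

**Theorem 2.** *Fix $0<r\le1/4$. There are $c,C,u_0>0$, depending only on $r$ and $\delta$, with the following property. For all $u\le u_0$ and all $n$ with $nu\ge Cc_n$, there is a data distribution for which, with probability at least $1-\delta$, the prior $N(0,I)$ meets the requirement $(r,u)$ and*

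$$B^{\rm Gauss}\ge r+c\,u^{1/3}.$$

*Moreover, the factor $1/\varepsilon$ in Theorem 1 cannot be replaced by $o(1/\varepsilon)$.*

For example, take $u$ of order $(\log n)/n$. The prior then gives mass $n^{-O(1)}$ to $\{R\le r\}$, and an unrestricted posterior certifies $r+O(\sqrt{\log n/n})$. The best Gaussian certifies $r+\Theta((\log n/n)^{1/3})$.

In the example, each coordinate incurs extra errors on a short interval. Removing an interval of length $\theta$ from a standard normal law costs entropy of order $\theta$. A Gaussian must spend entropy of order one to halve the mass of that interval.

### 4.3 Vanishing risk: the fast rate is lost

For $r=0$, Corollary 1 gives $O(\sqrt u)$. The correct order is smaller by one logarithm (see Appendix A.3).

**Theorem 3.** *There are absolute constants $C,u_0>0$ such that the following hold for $u\le u_0$.*

*(i) If some posterior satisfies (4) with $r\le u$, then*

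$$B^{\rm Gauss}\le C\,\frac{\sqrt u}{\log(1/u)}.$$

*(ii) For every $n$ with $nu\ge7c_n$, there are a data distribution and an isotropic Gaussian prior, centred at a perfect classifier, for which, with probability at least $1-\delta$, the prior meets the requirement $(0,u)$ and*

$$B^{\rm Gauss}\ge\frac{\sqrt u}{100\log(1/u)}.$$

When $B^{\min}$ is small, (3) shows that a nearly optimal posterior satisfies (4) with $r=u=2B^{\min}$. Among problems with $B^{\min}\le G$, the worst Gaussian certificate is therefore of order exactly $\sqrt G/\log(1/G)$ as $G\to0$.

## 5 Implications for the choice of prior

Picard-Weibel et al. leave sufficient conditions on the risk prior as an open direction. For unrestricted posteriors, (3) shows that mass $\exp(c_n-n(G-r)^2/(4G))$ on $[0,r]$ suffices to certify $G$. For Gaussian posteriors the square becomes a cube.

**Corollary 2.** *Let $0\le r<G\le1$ and $c=300^{-3}$. If*

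$$\pi_{\rm p}^{\#R}([0,r])\ge\exp\Big(c_n-c\,n\,\frac{(G-r)^3}{G}\Big),$$

*then $B^{\rm Gauss}\le G$. The exponent $3$ cannot be lowered.*

*Proof.* Put $u=c(G-r)^3/G$. Then $ru\le c(G-r)^3$ and $u\le c(G-r)^2$, so Corollary 1 applies. The last claim follows from Theorem 2. ∎

Picard-Weibel et al. also point out that, with data-dependent priors, posteriors tend to learn little, and that tight bounds need a small prior variance. The Gaussian restriction alone can produce both effects. In the example of Theorem 3(ii), the prior has population risk about $\sqrt u/\log(1/u)$. An unrestricted posterior certifies $u$, while no Gaussian certificate improves on the prior's risk by more than a constant factor. Shrinking the prior variance repairs this.

**Corollary 3.** *Suppose that $N(w^\circ,\Sigma^\circ)$ meets the requirement $(0,u)$ with $u\le1/2$, and let $t^2=2\log(1/u)$. For the prior $N(w^\circ,\Sigma^\circ/t^2)$, we have $B^{\rm Gauss}=O(u\log(1/u))$.*

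*Proof.* After a linear change of variables, $\Sigma^\circ=I$. Apply Theorem 1 to the conditioned prior, with $\varepsilon=\Phi(-1)$. Almost surely $\nu(H_i)=0$ for all $i$. Some realisation $q=N(m,S^2)$ therefore has relative entropy $O(nu)$ and satisfies $\langle m,v_i\rangle\ge|Sv_i|$ for all $i$.

The posterior $N(m,S^2/t^2)$ has empirical risk at most $\Phi(-t)\le u$. Its relative entropy with respect to the new prior is $\frac12t^2|m-w^\circ|^2+\psi(S)=O(t^2nu)$. Conclude by (3). ∎

Rescaling a centred prior does not change $B^{\rm Gauss}$, because $R$ is scale invariant. Thus the polynomial loss in Theorem 3 can occur only for off-centre priors. For the same reason, no tuning of the variance removes the loss in Theorem 2.

## 6 Conclusion

For linear classifiers, one quantile of the risk prior controls the best Gaussian certificate, uniformly over dimensions and datasets. The restriction to Gaussians changes the worst-case rates from $u^{1/2}$ to $u^{1/3}$ at positive risk, and from $u$ to $u^{1/2}/\log(1/u)$ at zero risk.

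The lower bounds apply a fortiori to mean-field Gaussians. The upper bounds use full covariances and linearity in the parameters, so they do not cover the hidden layers of a network. They are existence results with large constants, and give no algorithm. We have also not determined the exact order when $u\ll r\ll1$.

## A Proofs

### A.1 Proof of Theorem 1

By an affine change of variables, assume that $\pi_{\rm p}=\gamma$. A measure $\nu$ with $\mathrm{KL}(\nu,\gamma)<\infty$ has a density and finite second moments. Let $\nu^{\rm G}$ be the Gaussian with the same mean and covariance. The logarithm of a ratio of Gaussian densities is quadratic, so for every Gaussian $q'$,

$$\mathrm{KL}(\nu,q')=\mathrm{KL}(\nu,\nu^{\rm G})+\mathrm{KL}(\nu^{\rm G},q'). \tag{6}$$

**Lemma 1.** *Let $\eta>0$ and $\beta=1+\eta$. There is a random measure $\nu$ with $\mathbb E\nu=\pi$ such that $q=\nu^{\rm G}$ satisfies*

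$$\mathbb E\,\mathrm{KL}(q,\gamma)\le(1+1/\eta)k,\qquad \mathbb E\,\mathrm{KL}(\nu,q)\le k,$$

*and, almost surely, for every affine function $l$,*

$$\nu\big[e^{-l^2}\big]\le q\big[e^{-\beta l^2}\big]^{1/\beta}. \tag{7}$$

*Proof.* Define

$$F(\nu)=\mathrm{KL}(\nu,\nu^{\rm G})+\eta\,\mathrm{KL}(\nu,\gamma),$$

with $F(\nu)=\infty$ when $\mathrm{KL}(\nu,\gamma)=\infty$. We minimise $\mathbb EF(\nu)$ over the laws of random probability measures with mean $\pi$.

*Existence.* We first check that $F$ is weakly lower semicontinuous. Suppose that $\nu_j\to\nu$ and that $F(\nu_j)$ has a finite limit. By (6), $\mathrm{KL}(\nu_j^{\rm G},\gamma)$ is bounded. By (1), a subsequence of $\nu_j^{\rm G}$ converges to a non-degenerate Gaussian $q'$. Joint lower semicontinuity of relative entropy and (6) then give

$$\lim F(\nu_j)\ge\mathrm{KL}(\nu,q')+\eta\,\mathrm{KL}(\nu,\gamma)\ge F(\nu).$$

The laws with mean $\pi$ form a closed set. This set is also tight. Indeed, take compact sets $K_j$ with $\pi(K_j^c)\le\tau4^{-j}$. By Markov's inequality, with probability at least $1-\tau$, $\nu$ belongs to the compact set of measures satisfying $\nu(K_j^c)\le2^{-j}$ for all $j\ge1$. Hence a minimiser exists.

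*Entropy bounds.* The minimiser satisfies $\mathbb EF(\nu)\le F(\pi)\le\beta k$. By (6),

$$\mathbb E\,\mathrm{KL}(q,\gamma)\le\mathbb E\,\mathrm{KL}(\nu,\gamma)\le\beta k/\eta.$$

Convexity gives $\mathbb E\,\mathrm{KL}(\nu,\gamma)\ge k$, and therefore $\mathbb E\,\mathrm{KL}(\nu,q)\le k$.

*First-order condition.* Fix an affine function $l$ with rational coefficients and a rational $\tau\in(0,1)$. Put $f=e^{-l^2}$ and split

$$\nu=\omega\nu_1+(1-\omega)\nu_0,\qquad \omega=\tau\nu[f],\quad \nu_1\propto f\nu,\quad \nu_0\propto(1-\tau f)\nu.$$

Almost surely, $\omega F(\nu_1)+(1-\omega)F(\nu_0)\ge F(\nu)$. Otherwise, making the split on the event where this fails would lower $\mathbb EF$ without changing the mean. By countability, the inequality holds almost surely for all such $l$ and $\tau$ at once.

Let $\mathcal I=\omega\,\mathrm{KL}(\nu_1,\nu)+(1-\omega)\mathrm{KL}(\nu_0,\nu)$. For either reference measure $\rho\in\{q,\gamma\}$,

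$$\omega\,\mathrm{KL}(\nu_1,\rho)+(1-\omega)\mathrm{KL}(\nu_0,\rho)=\mathrm{KL}(\nu,\rho)+\mathcal I.$$

By (6), we can bound $F(\nu_0)$ from above by using $q$ in place of $\nu_0^{\rm G}$. Likewise, we bound $F(\nu_1)$ by using the Gaussian $q'\propto f^\beta q$ in place of $\nu_1^{\rm G}$. This yields

$$0\le\beta\,\mathcal I-\omega\,\nu_1\Big[\log\frac{dq'}{dq}\Big].$$

The measure $\nu_1$ does not depend on $\tau$, and $\mathrm{KL}(\nu_0,\nu)=O(\tau^2)$. Dividing by $\omega$ and letting $\tau\to0$, we get

$$\beta\,\nu_1[\log f]-\log q[f^\beta]\le\beta\,\mathrm{KL}(\nu_1,\nu)=\beta\,\nu_1[\log f]-\beta\log\nu[f].$$

This is (7). Dominated convergence extends it to every affine $l$. ∎

The next lemma converts (7) into a bound on half-spaces. Its proof applies the smoothing argument of Esseen (1945) at every dyadic scale.

**Lemma 2.** *Let $0<\eta\le1/4$. Suppose that $\nu$ has a density, $q$ is Gaussian, and (7) holds for every affine $l$. Then $|\nu(H)-q(H)|\le250\eta$ for every half-space $H$.*

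*Proof.* Let $Z$ be an affine function that is standard normal under $q$. Write $\varphi_s$ for the density of $N(0,s^2)$. For $0<s\le1$, inequality (7) with $l=(Z-y)/(\sqrt2s)$ reads

$$\nu[\varphi_s(y-Z)]\le(1+\beta s^{-2})^{\eta/(2\beta)}\,\varphi_{\sqrt{\beta+s^2}}(y).$$

The prefactor is at most $(1.5/s)^\eta$. By convexity in $\eta\in[0,1/4]$, this is at most $1+5\eta s^{-1/4}$.

Put $\Delta(z)=\nu(Z\le z)-\Phi(z/\sqrt\beta)$ and $\Delta_s=\Delta*\varphi_s$. We have shown that

$$\Delta_s'\le5\eta s^{-1/4}\varphi_{\sqrt{\beta+s^2}}. \tag{8}$$

Since $\Delta_1$ vanishes at $\pm\infty$, integrating (8) from either end gives $\|\Delta_1\|_\infty\le5\eta$.

Now let $g=\Delta_{s/2}$, $h=2\sqrt s$ and $\xi\sim N(0,3s^2/4)$. Then $\Delta_s(z)=\mathbb E\,g(z+\xi)$ and $\mathbb P(|\xi|>h)\le s/4$. By (8), $g'\le2.5\,\eta s^{-1/4}$. So on the event $|\xi|\le h$,

$$g(z+h+\xi)-10\eta s^{1/4}\le g(z)\le g(z-h+\xi)+10\eta s^{1/4}.$$

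On the complement, any two values of $g$ differ by at most $2\|g\|_\infty$. Taking expectations gives

$$(1-s/2)\,\|\Delta_{s/2}\|_\infty\le\|\Delta_s\|_\infty+10\eta s^{1/4}.$$

Iterate over $s=2^{-j}$ for $j\ge0$. Since $\Delta$ is continuous,

$$\|\Delta\|_\infty\le\frac{5+10\sum_{j\ge0}2^{-j/4}}{\prod_{j\ge1}(1-2^{-j})}\,\eta\le240\eta.$$

Finally, $|\Phi(z/\sqrt\beta)-\Phi(z)|\le\eta$ for all $z$. ∎

Theorem 1 follows from the two lemmas with $\eta=\varepsilon/250$.

### A.2 Proof of Theorem 2

**Constants.** Put $K=320/r$. By (1), the univariate Gaussians at relative entropy at most $2K$ from $N(0,1)$ form a compact family. Choose $\alpha\in(0,1/10]$ so that every $X$ in this family satisfies

$$\tfrac r2\,\mathbb P(|X|\le\theta)\ge10\alpha\theta\quad(0<\theta\le1),\qquad \mathbb P(X\le-1)\ge10\alpha. \tag{9}$$

Choose $M\ge1$ with $\Phi(-M)\le\alpha/4$. These constants depend only on $r$. Set

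$$\theta=\Big(\frac u{M+1}\Big)^{1/3},\qquad \omega=r-2\alpha\theta,\qquad D=\lfloor\alpha^2\theta^2n/4\rfloor.$$

We may assume that $nu\ge1$, so that $D\to\infty$ as $u\to0$, uniformly in $n$. Take $u$ small enough that $(M+1)\theta\le1/8$, $r-3\alpha\theta\ge r/2$ and $D\ge\alpha^2\theta^2n/5$.

**The distribution.** Work in $\mathbb R^{1+D}$, with basis $e_0,\dots,e_D$. Draw $j$ uniformly from $\{1,\dots,D\}$, and let

$$v=\begin{cases}e_j-\theta e_0&\text{with probability }\omega,\\ -e_j-\theta e_0&\text{with probability }\omega,\\ e_0+e_j&\text{with probability }\theta,\\ e_0&\text{otherwise.}\end{cases}$$

Define

$$\phi(w_0,x)=\begin{cases}\omega\mathbf 1\{|x|\le\theta w_0\}+\theta\mathbf 1\{x\le-w_0\}&\text{if }w_0>0,\\ \theta&\text{if }w_0\le0.\end{cases}$$

Then

$$\tilde R(w)\ge\omega+\frac1D\sum_{j=1}^D\phi(w_0,w_j). \tag{10}$$

Equality holds for $w_0>0$. For $w_0\le0$, we have $\tilde R(w)\ge1-2\omega-\theta\ge\omega+\theta$.

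The law of $v$ has $N=3D+1$ atoms. Its expected total variation distance from the empirical law is at most $\frac12\sqrt{N/n}$. By McDiarmid's inequality,

$$\sup_w|R(w)-\tilde R(w)|\le\sqrt{N/n}\le\alpha\theta \tag{11}$$

with probability at least $1-e^{-N/2}$, which exceeds $1-\delta$ for small $u$. Assume (11) from now on.

**The prior meets the requirement.** Consider the predictors satisfying the following three conditions:

- $w_0\in[M,M+1]$;
- $|w_j|>(M+1)\theta$ for every $j\ge1$;
- $w_j\le-M$ for at most $\alpha D$ indices $j\ge1$.

They have $\tilde R\le\omega+\alpha\theta$, and hence $R\le r$.

The second condition has prior probability at least $e^{-2(M+1)\theta D}$. Given that it holds, each $w_j$ is at most $-M$ with probability at most $\alpha/2$. The third condition then holds with probability at least $1/2$. So, for a constant $c'=c'(r)>0$,

$$\pi_{\rm p}^{\#R}([0,r])\ge c'e^{-2(M+1)\theta D}\ge c'e^{-nu/2}. \tag{12}$$

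This is at least $e^{c_n-nu}$ when $nu\ge Cc_n$ and $C$ is large enough.

**Every Gaussian fails.** Let $q$ be Gaussian, and suppose first that $\mathrm{KL}(q,\gamma)\le KD$. Draw $w_0$ from $q$ and $j$ uniformly. The conditional law of $w_j$ given $w_0$ is Gaussian. By the chain rule and superadditivity, its mean relative entropy from $N(0,1)$ is at most $K$. It therefore belongs to the family in (9) with probability at least $1/2$.

When it does, the conditional mean of $\phi(w_0,w_j)$ is at least $10\alpha\theta$. This follows from the first inequality in (9) if $w_0\ge1$, from the second if $0<w_0<1$, and from $10\alpha\le1$ if $w_0\le0$. By (10) and (11),

$$B(q)\ge q[R]\ge\omega+5\alpha\theta-\alpha\theta=r+2\alpha\theta. \tag{13}$$

Suppose now that $\mathrm{KL}(q,\gamma)>KD$. Then $U(q)\ge K\alpha^2\theta^2/5$. By (10) and (11), $R\ge r-3\alpha\theta\ge r/2$ everywhere. The last inequality in (3) shows that either $B(q)\ge1/2$ or

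$$B(q)\ge r-3\alpha\theta+\alpha\theta\sqrt{rK/20}=r+\alpha\theta.$$

In every case $B(q)\ge r+\alpha\theta$, which proves the lower bound.

**Optimality of Theorem 1.** Let $\pi$ be the prior conditioned on $\{R\le r\}$. By (12), $\mathrm{KL}(\pi,\gamma)=O(\theta D)$. Suppose that a random Gaussian satisfies $\mathbb E\,q[R]\le\pi[R]+\varepsilon$, with $\varepsilon=\alpha\theta$. Inequality (13) and the bound $R\ge r-3\alpha\theta$ force $\mathrm{KL}(q,\gamma)>KD$ with probability at least $1/5$. Thus $\mathbb E\,\mathrm{KL}(q,\gamma)$ is at least a constant multiple of $\mathrm{KL}(\pi,\gamma)/\varepsilon$. ∎

### A.3 Proof of Theorem 3

For the upper bound, we apply Theorem 1 at a coarse precision and then shrink the covariance slightly. The next lemma, which is in the spirit of Chang's (2002) lemma on large spectra, shows that few directions need shrinking.

Its proof uses the geometric Brascamp–Lieb inequality (Ball, 1989) in entropic form (Carlen and Cordero-Erausquin, 2009). If unit vectors $e_i$ and weights $\lambda_i\ge0$ satisfy $\sum_i\lambda_ie_ie_i^\top\preceq I$, then every probability measure $\mu$ satisfies

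$$\sum_i\lambda_i\,\mathrm{KL}\big(\mu^{\#\langle\cdot,e_i\rangle},N(0,1)\big)\le\mathrm{KL}(\mu,\gamma). \tag{14}$$

The usual statement assumes that the matrix sum equals $I$. Our version follows by completing the sum and discarding non-negative terms.

**Lemma 3.** *Let $z$ exceed a sufficiently large absolute constant, let $\theta=\Phi(-z)$, and let $k=\mathrm{KL}(\nu,\gamma)<\infty$. Assume that $\nu(H)\ge\gamma(H)/2$ for every half-space with $\gamma(H)\ge\Phi(-0.9z)$. Let $V$ be a finite set of unit vectors such that $\nu(\langle w,v\rangle\le-z)\le\theta/25$ for all $v\in V$. Then there is a matrix $A$ with*

$$0\preceq A\preceq I,\qquad \operatorname{tr}A\le20k/\theta,\qquad v^\top Av\ge1/8\quad\text{for all }v\in V.$$

*Proof.* We may assume that $V$ is non-empty. Then (2) gives $k\ge16\theta/25$, so $L=\lfloor20k/\theta\rfloor$ is at least $10k/\theta$. If $L\ge d$, take $A=I$.

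Otherwise, suppose that the conclusion fails. By the minimax theorem, there is a probability vector $\lambda$ on $V$ such that $T=\sum_v\lambda_vvv^\top$ satisfies $\operatorname{tr}(AT)<1/8$ whenever $0\preceq A\preceq I$ and $\operatorname{tr}A\le L$.

Let $P$ be the projection on the top $L$ eigenvectors of $T$, and let $P^\perp=I-P$. Taking $A=P$ shows that

$$\sum_v\lambda_v|Pv|^2<\frac18,\qquad P^\perp TP^\perp\preceq\frac I{8L}.$$

The set $V'=\{v\in V:|Pv|\le1/2\}$ therefore has $\lambda$-mass at least $1/2$. The unit vectors $e_v=P^\perp v/|P^\perp v|$ satisfy $\sum_{v\in V'}6L\lambda_ve_ve_v^\top\preceq I$.

Let $W\sim\nu$ and $g\sim\gamma$ be independent, and let $\tilde\nu$ be the law of $PW+P^\perp g$. Let $k_v$ be the relative entropy between the laws of $(Pw,\langle w,e_v\rangle)$ under $\nu$ and under $\tilde\nu$. Apply (14) to the conditional law of $P^\perp W$ given $PW$, and average. The chain rule gives

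$$\sum_{v\in V'}6L\lambda_vk_v\le k.$$

Hence some $v\in V'$ has $k_v\le k/(3L)\le\theta/25$. By (2), the half-space $H=\{\langle w,v\rangle\le-z\}$ satisfies

$$\tilde\nu(H)\le4\theta/25. \tag{15}$$

If $Pv=0$, then $\tilde\nu(H)=\theta$, which contradicts (15). Otherwise, put $e=Pv/|Pv|$ and $\zeta=(-z-\langle g,P^\perp v\rangle)/|Pv|$. The assumption on half-spaces gives

$$\begin{aligned}\tilde\nu(H)=\mathbb E\,\nu(\langle w,e\rangle\le\zeta)&\ge\tfrac12\,\mathbb P\big(\langle g,e\rangle\le\zeta,\ \zeta\ge-0.9z\big)\\&\ge\tfrac12\Big(\theta-\mathbb P\big(\langle g,v\rangle\le-z,\ \langle g,e\rangle\le-0.9z\big)\Big).\end{aligned}$$

Since $|v+e|^2\le3$, the last probability is at most $\Phi(-1.9z/\sqrt3)$. As $1.9>\sqrt3$, this is below $\theta/2$ for large $z$. Thus $\tilde\nu(H)\ge\theta/4$, which again contradicts (15). ∎

For the rest of the proof, set

$$\Lambda=\log(1/u),\qquad p=\sqrt u/\Lambda,\qquad \Phi(-a)=p.$$

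As $u\to0$, we have $a^2\sim\Lambda$. All the estimates below hold for small $u$, uniformly in $n$ and $d$.

**Proof of (i).** By an affine change of variables, assume that $\pi_{\rm p}=\gamma$. Let $\pi$ satisfy (4), put $k=\mathrm{KL}(\pi,\gamma)$, and apply Theorem 1 with $\varepsilon=p\Lambda^2$.

Fix a realisation $(\nu,q)$, and write $q=N(m,S^2)$ and $k'=\mathrm{KL}(\nu,q)$. In the coordinates $g=S^{-1}(w-m)$, the measure $q$ is standard. In these coordinates $H_i=\{\langle g,e_i\rangle\le-z_i\}$, where $|e_i|=1$ and $q(H_i)=\Phi(-z_i)$.

Call $i$ *clean* if $\nu(H_i)\le p/25$. A clean index has $q(H_i)\le2\varepsilon=p^{1-o(1)}$, and hence $z_i\ge a/\sqrt2$.

*Construction.* For $0\le j\le J=\lfloor\log(2\Lambda^2)\rfloor$, let $\theta_j=p\exp(j)$ and

$$V_j=\{e_i:\ i\text{ is clean and }q(H_i)\ge\theta_j\}.$$

Lemma 3 applies to $V_j$ at level $\theta_j$, in the coordinates $g$. Its assumption on half-spaces holds because $\Phi(-0.9a)=p^{0.81+o(1)}\ge2\varepsilon$. Its assumption on $V_j$ holds because the relevant half-space of Gaussian mass $\theta_j$ is contained in $H_i$.

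Let $A_j$ be the resulting matrix, and put $A=32a^{-2}\sum_{j=0}^JA_j$. Since $J=O(\log\Lambda)$ and $\|A_j\|_F^2\le\operatorname{tr}A_j\le20k'/\theta_j$, summing a geometric series gives

$$0\preceq A\preceq\tfrac12I,\qquad \|A\|_F^2=O\Big(\frac{k'}{p\Lambda^2}\Big). \tag{16}$$

Our posterior is $\hat q=N(m,S(I-A)^2S)$.

*Empirical risk.* We have $\hat q(H_i)=\Phi(-\hat z_i)$, where $\hat z_i=z_i/|(I-A)e_i|$. So $\hat q(H_i)\le q(H_i)$ when $z_i\ge0$, and $\hat q(H_i)\le2q(H_i)$ always.

Suppose that $i$ is clean and $p\exp(j)\le q(H_i)<p\exp(j+1)$. Then $e_i$ belongs to $V_0,\dots,V_j$, so

$$|(I-A)e_i|^2\le1-e_i^\top Ae_i\le1-4(j+1)/a^2.$$

It follows that $\hat z_i^2\ge z_i^2+2(j+1)$. Since $e^{z^2/2}\Phi(-z)$ is decreasing, $\hat q(H_i)\le p$. The same conclusion is immediate for clean indices with $q(H_i)<p$.

If $i$ is not clean, then $\hat q(H_i)\le2(\nu(H_i)+\varepsilon)\le52\Lambda^2\nu(H_i)$. Averaging over $i$ and over the realisation gives

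$$\mathbb E\,\hat q[R]\le p+52\Lambda^2u=O(p).$$

*Relative entropy.* Direct computation gives

$$\mathrm{KL}(\hat q,\gamma)=\mathrm{KL}(q,\gamma)+\psi(I-A)+\tfrac12\operatorname{tr}\big((I-S^2)(2A-A^2)\big).$$

Since $0\preceq A\preceq I/2$, we have $\psi(I-A)\le2\|A\|_F^2$. Since $I-S^2\preceq2(I-S)$, the last term is at most

$$2\|I-S\|_F\|A\|_F\le2\,\mathrm{KL}(q,\gamma)+\|A\|_F^2,$$

where we used (1). Therefore $\mathrm{KL}(\hat q,\gamma)\le3\,\mathrm{KL}(q,\gamma)+3\|A\|_F^2$. By Theorem 1 and (16),

$$\mathbb E\,U(\hat q)=O\Big(\frac u{p\Lambda^2}\Big)=O(p).$$

Inequality (5) now gives $B^{\rm Gauss}=O(p)$. Our bounds on $\hat q[R]$ and $U(\hat q)$ are measurable functions of $(\nu,q)$, so no measurable choice of $A$ is needed. ∎

**Proof of (ii).** Let $D=\lfloor nu/(3p)\rfloor$, and let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{1+D}$. Take $\pi_{\rm p}=N(ne_0,I)$, and let $v$ be uniform on the $2D$ vectors

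$$\frac an\,e_0\pm e_j,\qquad 1\le j\le D.$$

Every $w$ with $w_0\ge n$ and $\max_{j\ge1}|w_j|<a$ is a perfect classifier. This includes the prior mean. For every sample,

$$\pi_{\rm p}^{\#R}(\{0\})\ge\tfrac12(1-2p)^D\ge\tfrac12e^{-0.7nu}\ge e^{c_n-nu},$$

because $nu\ge7c_n$ and $c_n\ge\log2$. So the prior meets the requirement $(0,u)$.

Work on the event, of probability at least $1-\delta$, on which the PAC-Bayes bound is valid. Suppose that a Gaussian $q$ with mean $m$ has $B(q)<p/100$. Then $q[\tilde R]<p/100$. Also $U(q)\le1$ by (3), so $m_0\le n+\sqrt{2n}$ by (1).

For at least $D/2$ indices $j$, both vectors $\frac ane_0\pm e_j$ are misclassified with $q$-probability at most $p/25$. Since $\Phi(-a-2/a)/p\to e^{-2}>1/25$, these indices satisfy

$$\frac an\,m_0\pm m_j\ge\Big(a+\frac2a\Big)\,\mathrm{sd}_q\Big(\frac an\,w_0\pm w_j\Big).$$

Add the two inequalities and use the triangle inequality for standard deviations. As $n\ge1/u$, we obtain

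$$\mathrm{sd}_q(w_j)\le\frac{1+\sqrt{2/n}}{1+2/a^2}\le1-\frac1{a^2}.$$

By (1) and superadditivity,

$$U(q)\ge\frac{D}{4a^4n}=(1+o(1))\frac{u}{12p\Lambda^2}=(1+o(1))\frac p{12}.$$

Then (3) gives $B(q)\ge1-e^{-U(q)}>p/100$, a contradiction. Hence $B^{\rm Gauss}\ge p/100$. ∎
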